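# A Short Proof of Optimality for Safe Numeric Action Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is *safe* if every step it permits can really be taken and has the predicted outcome. Mordoch, Shperberg, Stern, and Juba introduced N-SAM\*, an algorithm that learns safe models with Boolean and numeric variables. Their main theorem says that it is optimal: no algorithm that guarantees safety can permit a step that N-SAM\* forbids. In this work, we prove that theorem with one construction and no case analysis. We attach the learned preconditions to the real effects and observe that the resulting model could have produced the data. The proof uses no property of the learned effects. We also give a self-contained proof of safety, based on the observation that the agreement of two effects can itself be written as a precondition.

## 1. Introduction

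A domain-independent planner needs a description of when each action applies and what it does. When this description is learned from observations, its errors can cause plans to fail. The Safe Action Model learning (SAM) algorithms [1, 2] prevent such failures by permitting only what the observations justify. N-SAM [3] brought this approach to numeric domains. N-SAM\* [4] improved on it by handling actions whose observations are too few to span the numeric state space.

The main theorem of Mordoch et al. [4, Theorem 5.3] states that N-SAM\* is as permissive as any safe learner can be. Their proof selects a violated precondition, distinguishes equalities from convex hull facets, and exhibits an adversarial model in each case. Boolean preconditions require a further case, of the kind treated in [2].

In this work, we replace these cases with one model, which has the **learned preconditions and the real effects**. The resulting proof (Section 4.3) is a single paragraph and uses no lemma. Since optimality is of interest only for a safe algorithm, we also prove safety from first principles (Section 4.2). The two proofs are independent.

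## 2. Preliminaries

We use the deterministic, fully observable setting of [4]. A *state* assigns truth values to Boolean fluents and real values to numeric functions. A *grounded action* $a$ is a lifted action $\alpha$ whose parameters are bound to objects.

The preconditions and effects of $\alpha$ mention only its parameter-bound fluents and functions. We call their values in a state $s$, under the binding of $a$, the *view* of $a$ in $s$:

$$v=(p,x)\in\{\text{true},\text{false}\}^k\times\mathbb R^n.$$

An *action model* $M$ gives each lifted action a precondition and an effect. The action $a$ is *applicable* in $s$ if its view satisfies the precondition. The resulting state, $a_M(s)$, is computed from the effect alone.

A *trajectory* is a sequence of transitions $\langle s,a,s'\rangle$. A model is *consistent* with a set of trajectories if, for each of their transitions, it makes $a$ applicable in $s$ with result $s'$.

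### 2.1. Action Model Learning

Learning preconditions from successful executions is a form of learning from positive examples. Natarajan [5] observed that the best hypothesis without false positives is the intersection of all consistent hypotheses. This is the closure algorithm for intersection-closed classes (see also [6]). The principle motivates the use of convex hulls in [4], and Lemma 4.1 below is an instance of it.

For Boolean domains, Juba, Le, and Stern [2, Theorem 2] prove optimality one literal at a time. Aineto and Scala [7, Theorem 11] give the argument closest to ours: the learned model is itself consistent with the data, so every safe learner must respect it. The idea of using a single witness model comes from there. Their witness requires showing that the learned effects reproduce the data, and ours removes that step. Their Lemma 9, which says that consistent effects differ only on learned preconditions, is a Boolean precursor of our safety argument.

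Aineto and Scala have also developed a numeric framework with soundness and completeness guarantees [8]. We have not examined its proofs, and our comparisons concern [2, 4, 7].

## 3. Problem Definition

A learner receives a finite set $\mathcal T$ of trajectories consistent with an unknown real model $M^*$, and returns an action model.

**Definition 1 (Safe Action Model).** $M$ is *safe with respect to* $N$ if, whenever $M$ makes $a$ applicable in $s$, so does $N$, and $a_M(s)=a_N(s)$.

### 3.1. Assumptions

A *condition* is a finite conjunction of literals over $p$ and comparisons $w\cdot x\bowtie c$, where $\bowtie$ is one of $\le,<,=,>,\ge$. A model is *linear* if the following hold.

1. Every precondition is a condition.
2. Every effect makes a fixed, non-contradictory set of literals true and replaces $x$ by an affine function of $x$. All other variables keep their values.

As in [4], we assume that $M^*$ is linear and that arithmetic is exact.

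The *injective binding assumption* says that no grounded action binds two parameters to the same object. Distinct coordinates of a view are then distinct state variables, so an effect is a map from views to views. The safety guarantee of [4] inherits this assumption from SAM [2, Theorem 4]. Our proof of the optimality theorem does not need it.

### 3.2. Safe Learners

**Definition 2 (Guaranteed Safety).** A model is *guaranteed safe given* $\mathcal T$ if it is safe with respect to every linear model consistent with $\mathcal T$.

Any such linear model could be the real one. Hence, a learner that is safe in every linear domain must return a model that is guaranteed safe given its input. We call it a *safe learner*. Its output need not be linear.

Definition 2 is the meaning of a safe model "created by" $\mathcal T$ in [4, Theorem 5.3], whose proof rejects a model as soon as some consistent model forbids one of its steps. Safety with respect to $M^*$ alone would not suffice for that theorem, since it would admit $M^*$ itself as a competitor.

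## 4. The N-SAM\* Algorithm

### 4.1. Overview

We describe the model $\hat M$ returned by N-SAM\* [4]. An action that was never observed is never applicable, which we express by the precondition $0\ge1$. For any other lifted action $\alpha$, let

$$(p_i,x_i)\longmapsto(p_i',x_i'),\qquad i=1,\dots,m,$$

be the views before and after its observed executions. We call the $(p_i,x_i)$ the *observed views*.

Let the rows of $B$ be an orthonormal basis of the span of the vectors $x_i-x_1$. Let the rows of $C$ be an orthonormal basis of its orthogonal complement. Either matrix may have no rows. When the span is all of $\mathbb R^n$, the algorithm keeps the original coordinates, which amounts to taking $B=I$.

The learned precondition is the conjunction of:

- **(P1)** the literals that are true in every $p_i$;
- **(P2)** the equations $C(x-x_1)=0$;
- **(P3)** the finitely many linear inequalities, returned by a convex hull routine, that express $B(x-x_1)\in\operatorname{conv}\{B(x_i-x_1):1\le i\le m\}$.

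The learned effect makes a literal true if that literal changed from false to true in some observation. Its numeric part is any affine least-squares fit to the pairs $(x_i,x_i')$.

We use only two properties of the matrices, both immediate from their definition:

$$C(x_i-x_1)=0\quad\text{for all } i, \tag{1}$$

$$Bz=0\text{ and }Cz=0\ \Longrightarrow\ z=0. \tag{2}$$

The preprocessing step of [4] that removes linearly dependent functions also fits this description. It adds to (P2) equations that hold on the data and determine the removed coordinates from the remaining ones, so it preserves (1) and (2).

### 4.2. Safety

First, we show that the learned precondition implies every condition that the observations satisfy.

**Lemma 4.1.** *If a view $(p,x)$ satisfies (P1)–(P3), then it satisfies every condition that holds at all observed views.*

*Proof.* The literals of such a condition belong to (P1). For its comparisons, use (P3) to choose $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $B(x-x_1)=\sum_i\lambda_iB(x_i-x_1)$. The vector $z=x-\sum_i\lambda_ix_i$ then satisfies $Bz=0$. It also satisfies $Cz=0$, by (P2) and (1). By (2), $x=\sum_i\lambda_ix_i$. Each comparison defines a convex set that contains all the $x_i$, and therefore contains $x$. ∎

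Next, we show that the safety requirement is one of these conditions.

**Theorem 4.2 (Safety).** *Under the injective binding assumption, $\hat M$ is safe with respect to $M^*$.*

*Proof.* Only observed actions can be applicable in $\hat M$. Fix one, and let $e$ and $e^*$ be its learned and real effects.

*The two effects agree at the observed views.* A literal can change from false to true only if $e^*$ sets it. Thus $e$ sets only literals that $e^*$ sets, and by construction it makes every observed Boolean change. The numeric part of $e^*$ is an affine fit with zero error, so every least-squares fit has zero error.

*The statement $e(v)=e^*(v)$ is a condition on $v$.* Its numeric part is a system of linear equations. In each Boolean coordinate, both new values depend only on the old value of that coordinate. They therefore agree on a subset of $\{\text{true},\text{false}\}$, and every such subset is described by a conjunction of at most two literals.

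Consequently,

$$v\text{ satisfies the real precondition}\quad\text{and}\quad e(v)=e^*(v)$$

is a condition that holds at all observed views. By Lemma 4.1, it holds wherever $\hat M$ makes the action applicable. Neither effect changes a variable outside the view, so the resulting states are equal. ∎

### 4.3. Optimality

We now prove the main theorem. Nothing from Section 4.2 is used.

**Theorem 4.3 (Optimality).** *Let $M$ be guaranteed safe given $\mathcal T$. For every state $s$ and grounded action $a$, if $M$ makes $a$ applicable in $s$, then so does $\hat M$.*

*Proof.* Let $N$ have the preconditions of $\hat M$ and the effects of $M^*$. This is a linear model. Every observed view satisfies (P1) by definition, (P2) by (1), and (P3) because a set lies in its convex hull. So $N$ permits every observed step, and it gives the observed result because its effects are the real ones. Thus $N$ is consistent with $\mathcal T$, and $M$ is safe with respect to $N$. Whatever is applicable in $M$ is therefore applicable in $N$, whose preconditions are those of $\hat M$. ∎

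**Example 1.** In the Farmland example of [4], the action *move-slow* transfers one worker between two farms. Write its numeric view as $(u,w,c)$, for the two worker counts and the cost. From the observations $(2,0,1)$, $(1,0,1)$, and $(11,0,0)$, N-SAM\* learns a numeric precondition equivalent to

$$w=0,\qquad c\le1,\qquad u+10c\ge11,\qquad u+9c\le11.$$

The model $N$ has this precondition and the real effect $(u,w,c)\mapsto(u-1,w+1,c)$. The observations cannot distinguish $N$ from Farmland, so no safe learner may permit the action outside this triangle.

Optimal sample complexity follows by combining the two theorems.

**Corollary 4.4.** *Assume injective bindings. Every plan that solves a problem in the model returned by a safe learner on $\mathcal T$ also solves it in $\hat M$. Hence, for any distributions of training trajectories and test problems, N-SAM\* needs no more trajectories than any safe learner to reach a given probability of solving the test problem with a given confidence.*

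*Proof.* By Theorem 4.3, $\hat M$ permits each step that the other model permits. Both models are safe with respect to $M^*$, so both give the real result of that step. Induction along the plan proves the first claim. The second follows because the first holds for every $\mathcal T$ and every problem. ∎

## 5. Discussion: Scope of the Proofs

**What optimality uses.** The proof of Theorem 4.3 needs only that the learned preconditions are conditions and that they accept the observations. Literals, equalities, facets, and unobserved actions are all covered by the same model $N$. Regression, affine independence, and the correctness of SAM play no role.

**Polynomial domains.** Mordoch et al. handle polynomials of bounded degree by replacing $x$ with its vector of monomials $\phi(x)$. Make this replacement in the conditions, in the construction of (P2) and (P3), and in the argument of the numeric effects. The proof of Lemma 4.1 then gives $\phi(x)=\sum_i\lambda_i\phi(x_i)$, and the proofs of both theorems are unchanged.

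**Repeated objects.** Theorem 4.3 allows arbitrary bindings, but Theorem 4.2 cannot. Suppose that $\alpha(y,z)$ only increments $f(y)$, and that it is observed once, with $y=z$ and $f(y)=0$. The observed change of view is $(0,0)\mapsto(1,1)$. For two distinct objects of value $0$, the learned model permits the action and wrongly predicts that both values become $1$.

## 6. Conclusion

We proved that N-SAM\* is optimal by observing that its preconditions could be the real ones. We proved that it is safe by writing the safety requirement as a condition satisfied by the observations. Together, these arguments give the optimality, safety, and sample complexity guarantees of [4] without relying on its lemmas or on earlier theorems about SAM.

## References

Theorem numbers refer to the arXiv versions.

[1] R. Stern and B. Juba. Efficient, safe, and probably approximately complete learning of action models. *IJCAI*, 2017, pp. 4405–4411.

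[2] B. Juba, H. S. Le, and R. Stern. Safe learning of lifted action models. *KR*, 2021, pp. 379–389. arXiv:2107.04169.

[3] A. Mordoch, B. Juba, and R. Stern. Learning safe numeric action models. *AAAI*, 2023, pp. 12079–12086.

[4] A. Mordoch, S. S. Shperberg, R. Stern, and B. Juba. Learning safe numeric planning action models. arXiv:2312.10705.

[5] B. K. Natarajan. Probably approximate learning of sets and functions. *SIAM Journal on Computing* 20, 1991, pp. 328–351.

[6] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5, 1990, pp. 165–196.

[7] D. Aineto and E. Scala. Action model learning with guarantees. *KR*, 2024. arXiv:2404.09631.

[8] D. Aineto and E. Scala. Learning numeric action models with anytime guarantees. *ICAPS*, 2026.
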